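# A Note on the Time Simulated Annealing Needs to Visit an Optimal Tour

Claude

*Autonomous unpublished manuscript*

The finite time bound of Nolte and Schrader for Simulated Annealing on the travelling salesman problem with distances 1 and 2 exceeds the number of tours. We show that in the worst case it cannot be brought substantially below that number. For every large $m$ we construct an $m$-city instance on which Simulated Annealing with 2-opt moves, started from a uniformly random tour, needs $(m!)^{1-o(1)}$ steps to visit an optimal tour even once. This holds for every choice of temperatures, including reheating and feedback. The exponent 1 is best possible for the first visit, since the walk at infinite temperature attains it.

## 1 Introduction

Simulated Annealing, proposed by KIRKPATRICK ET AL. [7], is a local search method that accepts worse solutions with a probability governed by a temperature. HAJEK [5] characterized the cooling schedules under which it converges to the set of global minima. This note concerns the number of steps before a global minimum is first seen.

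We consider $m$ cities with symmetric distances in $\{1,2\}$. Edges of length 1 are called *light* and form a graph $G$. The other edges are *heavy*. Let $\Omega$ be the set of the $(m-1)!/2$ tours, $c(f)$ the length of a tour $f$, and $\Omega_{\min}$ the set of optimal tours. A *move* (2-opt move) deletes two disjoint edges of a tour and reconnects the two resulting paths in the other way. The new tour is a *neighbour* of the old one. At temperature $T_t\in[0,\infty]$, step $t$ of the algorithm reads as follows.

```
r = uniform random number in (0,1);
g = uniform random neighbour of X_t;
if c(g) <= c(X_t) or r < exp((c(X_t) - c(g))/T_t)   X_{t+1} = g
else                                                X_{t+1} = X_t;
```

We allow $T_t$ to depend on the instance and on the whole past of the run, and we use only three properties of the resulting process. Let $(X_t)$ be adapted to a filtration $(\mathcal F_t)$, and let step $t$ be declared *hot* or *cold* on the basis of $\mathcal F_t$. We call $(X_t)$ an *annealing process* if, conditionally on $\mathcal F_t$:

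1. $X_{t+1}$ is $X_t$ or a neighbour of it, and each neighbour has probability at most $8/m^2$.
2. Each neighbour of cost at most $c(X_t)$ has probability at least $1/(8m^2)$.
3. In a cold step the cost does not increase. In a hot step each neighbour of cost $c(X_t)+1$ has probability at least $1/(8m^2)$.

For the algorithm above, include $T_t$ and $r$ in $\mathcal F_t$ and call the step hot if $r<e^{-1/T_t}$. The definition also covers the lazy chain used in [12] and threshold accepting [4] with positive thresholds. We study

$$\tau=\min\{t\mid X_t\in\Omega_{\min}\}.$$

Improving on MITRA ET AL. [10], NOLTE and SCHRADER [12] showed that with a logarithmic schedule the chain is in an optimal tour with probability at least $3/4$ after $2^{O(m^2\log m)}$ steps. They observed that enumerating $\Omega$ would be faster, and suggested that an analysis in another norm might give a better bound. It is therefore natural to ask whether some schedule finds an optimal tour in $2^{O(m)}$ steps, as the algorithm of HELD and KARP [6] does, or at least in $|\Omega|^{1-\eta}$ steps for a fixed $\eta>0$.

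The known lower bounds do not decide this. SASAKI and HAJEK [15] proved a bound for maximum matching that is exponential in a power of the number of vertices. CHEN ET AL. [3] obtained bounds of this form even for approximating a maximum independent set. Both results allow adaptive temperatures. NOLTE and SCHRADER [11] gave an exponential bound for 3-colouring under arbitrary cooling schedules. For the travelling salesman problem, SASAKI [14] and MEER [9] proved exponential bounds at fixed temperature. MANTHEY and VAN RHIJN [8] studied random instances, where their lower bound on the running time depends on a conjecture. We know of no published lower bound on $\tau$ that grows faster than exponentially in $m$.

We answer the question in the negative. On the instances constructed below, every annealing process with a uniformly random start needs $|\Omega|\,e^{-O(m\sqrt{\ln m})}$ steps on average. On the other hand, the random walk that ignores all distances needs at most $m^3|\Omega|$ steps on average on any instance.

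## 2 Hitting Time Bounds

Our result is the following.

**Theorem 1** *There is a constant $C$ such that for every sufficiently large $m$ there is an $m$-city instance with distances in $\{1,2\}$ on which every annealing process with uniformly distributed $X_0$ satisfies*

$$P(\tau\le t)\le \frac{t+1}{|\Omega|}\,e^{Cm\sqrt{\ln m}}\qquad\text{for all }t\ge 0.$$

The proof borrows three ideas. As in the graph of SASAKI and HAJEK [15], alternating sparse and dense layers make defects drift away from the optimum. The defects move by the rotations of PÓSA [13]. Progress is measured by a truncated form of the count of alternating cycles that BAFNA and PEVZNER [2] use for sorting by reversals.

Optimal tours of our instance contain almost all of about $m$ special edges, called doors. An end of a heavy edge tends to travel up and down through the layers, removing a door from the tour in each. A small subgraph, the lock, lets it repeat this trip again and again. Consequently the process cannot collect the doors gradually. It needs nearly $m$ moves of probability $m^{-1+o(1)}$ each, with too few opportunities in between.

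**The instance.** Put

$$L=\lceil\sqrt{\ln m}\,\rceil,\qquad W=\Big\lfloor\frac{m-15}{2L+12}\Big\rfloor,\qquad N=2W+1,\qquad R=W/L .$$

The graph $G$ consists of the following parts.

- For $1\le k\le L$, *layer* $k$ consists of two sets $A_k,B_k$ of $W$ vertices each. It carries a path through all its vertices that alternates between $A_k$ and $B_k$. The edges of this path are the *doors* of the layer.
- The *lock* consists of the path
$$r_N\,\ell_N\,s_N\ \cdots\ r_1\,\ell_1\,s_1\ r_0\ s_1'\,\ell_1'\,r_1'\ \cdots\ s_N'\,\ell_N'\,r_N',$$
whose edges we call *rail edges*, and of the *rungs* $\ell_j\ell_j'$ for $1\le j\le N$.
- There are four edges $p_iq_i$, $1\le i\le4$, on eight further vertices.
- The vertices $r_0$, $r_j$, $r_j'$ and $p_i$ are the *ports* and form the set $A_0$. For $0\le k<L$, all edges between $A_k$ and $B_{k+1}$ are present. Those between $A_0$ and $B_1$ are called *links*. The set $A_L$ is a clique.

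These parts have $(2L+12)W+15$ vertices. The remaining cities are isolated in $G$.

Throughout, $m$ is sufficiently large. We write $a\preceq b$, or $b\succeq a$, if $a\le e^{O(L)}b$ with an absolute constant in the exponent. Thus $\ln m\preceq1$ and $R/L\succeq m$. Since $e^{O(L)}=m^{o(1)}$, the inequality $a\preceq a/m+b$ implies $a\preceq b$.

For a given tour, let $d_k$ be the number of doors of layer $k$ that it contains. Let $h(v)$ be the number of its heavy edges at $v$, and put $h(S)=\sum_{v\in S}h(v)$. A vertex is *free* if $h(v)>0$. The light edges of the tour form a set $M$ that covers the cities by disjoint paths, possibly of a single vertex.

**Lemma 2**

*(i) Every tour satisfies $d_{k+1}-d_k=h(A_k)-h(B_{k+1})$ for $1\le k<L$.*

*(ii) A move that deletes and inserts only light edges changes no $d_k$.*

*(iii) Every optimal tour has $d_k=2W-6$ for all $k$.*

*Proof:* (i) If the tour has $e$ edges between $A_k$ and $B_{k+1}$, then counting degrees gives $2W=d_k+e+h(A_k)=d_{k+1}+e+h(B_{k+1})$.

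(ii) The doors of layer $k$ form a cut of $G$: they are exactly the edges leaving the union of $A_k$ and the higher layers. The four edges of the move form a cycle in $G$, which therefore contains an even number of these doors. It cannot contain four, as the doors form a path. If it contains two, they are not opposite, since otherwise one of the other edges would lie inside $B_k$. Hence one is deleted and the other inserted.

(iii) Cut the path of each layer into six paths, each with an even number of vertices. Join the pieces into six disjoint paths leading from $r_N,r_N',p_1,\dots,p_4$ to $A_L$. Use three edges inside $A_L$ to connect $r_N$ with $p_1$, $r_N'$ with $p_2$, and $p_3$ with $p_4$. Add all rail edges and the edges $p_iq_i$. We obtain two paths that cover all non-isolated vertices and end in the $q_i$.

In every tour $h(q_i)\ge1$, and $h=2$ at the isolated vertices. By the example just given, no other vertex is free in an optimal tour. Such a tour therefore contains both rail edges at each $s_j$ and $s_j'$. If $j$ were minimal with $\ell_jr_j$ or $\ell_j'r_j'$ missing, rung $j$ would be used and would close a cycle through $r_0$. So all rail edges are used, and there are exactly six links. Hence $d_1=2W-6$, and (i) gives the claim. $\square$

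The lock thus limits the number of links in an optimal tour. Nevertheless a free vertex can pass from $B_1$ to the ports in a bounded number of moves.

**Lemma 3** *Suppose that a tour has $h(B_1)\ge2$, or that $h(B_1)=1$ and no vertex of the layers outside $B_1$ is free. Then at most 24 moves, none of which increases the cost, lead to a tour that is cheaper or has a free port.*

*Proof:* We stop as soon as the goal is reached. So we may assume throughout that no port is free and that our moves preserve the cost.

*Operations.* A path of $M$ with at least one edge can be reversed within the tour by deleting the two heavy edges at its ends. These are disjoint, because at least two of the $q_i$ lie outside the path. This move leaves $M$ unchanged.

A *swap* replaces two links $br$, $b'r'$ on different paths of $M$ by the links $br'$, $b'r$. It takes one move, preceded if necessary by a reversal. It changes neither $h$ nor the edges of $M$ inside the lock.

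Let $x$ be free, $xy\in G\setminus M$ and $yz\in M$. The *shift* $(x,y,z)$ replaces $M$ by $M+xy-yz$. It lowers $h(x)$ by one and raises $h(z)$ by one. If $M+xy-yz$ is acyclic, the shift takes at most two moves. To see this, orient the tour so that a heavy edge leaves $x$. If $x$ and $y$ lie on the same path of $M$, acyclicity means that $z$ follows $y$. If they lie on different paths, we can arrange this by a reversal. Now delete $yz$ and the edge leaving $x$.

*Preparation.* If $p_iq_i\notin M$, then $p_i$ has a link $p_ib$ in $M$, and we perform the shift $(q_i,p_i,b)$. This raises $h(B_1)$. After at most eight moves all four edges $p_iq_i$ are in $M$, and they will stay there. The $q_i$ are ends of paths and every $p_i$ has a link. So from now on at least two paths of $M$ contain links.

Consider a shift $(x,y,z)$ in which $x$ or $y$ belongs to the lock. Suppose that it would create a cycle which is not contained in the lock. This cycle has at least two links, so one of them lies on the path of $M$ between $x$ and $y$ and differs from $yz$. Swap it with a link on another path. Then $x$ and $y$ lie on different paths, and the shift is acyclic. Hence, up to a swap, such a shift can be performed in four moves *provided that it creates no cycle inside the lock*. We shall use at most four of these shifts.

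*Breaking the lock.* Call the lock *broken* if a rail edge at $r_0$ is missing from $M$. We first reach a tour with the following property:

$(*)$ The lock is broken, and either $h(B_1)\ge1$ or some free vertex $v$ of the lock misses a rail edge not incident with $r_0$.

If the lock is already broken, $(*)$ holds. Otherwise perform the shift $(x,r_0,s_1)$ with a free $x\in B_1$. This gives $(*)$ if we had $h(B_1)\ge2$. If we had $h(B_1)=1$, then the preparation made no move, and no other vertex of the layers was free. The sum of $h$ over all cities is even, the $q_i$ contribute 4, and each isolated vertex contributes 2. So some vertex of the lock was already free and missed a rail edge not incident with $r_0$. Again $(*)$ holds.

Call $\ell_j$ *inverted* if $\ell_jr_j\in M$ and $s_j\ell_j\notin M$, and likewise for $\ell_j'$. A cycle in the lock that avoids $r_0$ has exactly two rungs $i<j$ and contains $\ell_ir_i$ and $\ell_i'r_i'$. We call rung $i$ its *inner* rung. If $M$ contains rung $i$ and $\ell_ir_i$, then $\ell_i$ is inverted, and similarly for $\ell_i'$. The lock stays broken from now on, so these are the only cycles we must avoid. There are three cases, each stated up to exchanging primed and unprimed vertices.

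(a) *Some vertex is inverted.* Let $\ell_j$ be one of smallest index. Then $s_j$ is free, and the shift $(s_j,\ell_j,r_j)$ frees the port $r_j$. A resulting cycle in the lock would contain $s_j\ell_j$ and so have an inner rung $i<j$. This contradicts the choice of $j$.

(b) *No vertex is inverted and $h(B_1)\ge1$.* As $M$ has at most $2W<N$ links, there is a $j\ge1$ such that neither $r_j$ nor $r_j'$ has a link. Then $\ell_j$ and $\ell_j'$ both have their two rail edges in $M$. Perform the shift $(x,r_j,\ell_j)$ with a free $x\in B_1$, and then the shift $(\ell_j,\ell_j',r_j')$. The first adds no edge of the lock. A cycle in the lock created by the second would have an inner rung $i<j$, so that $\ell_i$ would have been inverted. Thus the port $r_j'$ becomes free.

(c) *No vertex is inverted and $h(B_1)=0$.* We may assume that the missing edge in $(*)$ joins $v$ to a port $r\ne r_0$. Indeed, if it is $s_j\ell_j$, then $\ell_jr_j$ is missing too and we take $v=\ell_j$. Since $r$ is not free, it has a link $rb$. Perform the shift $(v,r,b)$. A resulting cycle in the lock with inner rung $i$ would contain both $\ell_ir_i$ and $\ell_i'r_i'$. At most one of them is new, so $\ell_i$ or $\ell_i'$ would have been inverted. Hence the shift is possible, and it leads to case (a) or (b).

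Altogether we have used at most $8+4\cdot4=24$ moves. $\square$

**The drift.** A vertex $x$ *faces* layer $k$ if $x\in A_{k-1}$, or $x\in B_{k+1}$, or $k=L$ and $x\in A_L$. The *near end* of a door of this layer is its end in $B_k$ in the first case, and its end in $A_k$ in the other two.

A *push from $x$* is a move that deletes a heavy edge $xx'$ and a door $yz$ of the layer faced by $x$, with near end $y$, and inserts $xy$ and an edge $x'z$ that is not a door. The edge $xy$ is light and is not a door. So a push does not increase the cost, lowers $d_k$ by one, and leaves the other $d_i$ unchanged. A move is a push from at most two vertices.

Call layer $k$ *rich* if $d_k\ge R$.

**Lemma 4** *If $x$ is free in $X_u$ and faces a rich layer, then with conditional probability $\succeq1/m$ step $u$ or step $u+1$ is a push from $x$.*

*Proof:* Orient the tour so that a heavy edge leads from $x$ to $x'$. Call a door of the faced layer *aligned* if the tour traverses it starting from its near end. All but at most four aligned doors $yz$ give a push: we exclude the two tour edges adjacent to $xx'$, and the at most two vertices $z$ for which $x'z$ is a door. If at least $R/4$ doors are aligned, there are $\succeq m$ pushes from $x$ and we are done.

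Otherwise the tour contains more than $3R/4$ non-aligned doors of this layer. They all cross the cut from the proof of Lemma 2(ii) in the same direction. Follow the tour from $x'$ to $x$. Between two consecutive non-aligned doors it crosses the cut in the opposite direction, by an aligned door or by a heavy edge. So we find heavy edges $e_1,\dots,e_n$ in this order, with $n\ge R/2-1$, such that a non-aligned door lies between any two of them.

For $i\le n/3$ and $j>2n/3$, the move deleting $e_i$ and $e_j$ does not increase the cost, keeps $xx'$, and makes at least $n/3$ doors aligned. These are $\succeq m^2$ moves, and after each of them there are $\succeq m$ pushes from $x$. $\square$

**Measuring progress.** One move can insert two doors, so counting doors alone would lose a factor of two in the exponent. We use a finer measure.

Put $K=51$. The layers $K,\dots,L$, their vertices and their doors are called *central*. Let $D$ be the set of central doors.

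A *circuit* $Z$ of a tour $f$, of length $|Z|=k$, is a closed walk that alternates between $k$ distinct edges of $f$ and $k$ distinct elements of $D$. Its starting point and direction are disregarded. A door in $f$ may be used once in each of the two roles, and so the circuits of length one correspond to the central doors in $f$. When we say that a circuit passes through an edge of the tour, we mean that it uses it in the role of a tour edge. A circuit is *short* if $|Z|<L$. It is *proper* if it has length one or contains a heavy edge.

A circuit without heavy edges consists of doors only. To see this, label the vertices of $A_i$ with $i$ and those of $B_i$ with $2L+1-i$. The labels sum to $2L+1$ on a door and to $2L$ on every other light edge between vertices of the layers. The two halves of a circuit have the same total, which proves the claim. As the doors form a forest, such a circuit uses each of its edges once in each role.

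A *packing* is a set of circuits in which no edge is used twice in the same role. Define

$$V(f)=\max_{\mathcal Z\text{ packing}}\ \sum_{Z\in\mathcal Z}\Big(1-\frac{|Z|}{L}\Big),\qquad U(f)=\sum_{Z\text{ short and proper}}16^{-|Z|}.$$

An improper circuit of length $k$ can be replaced by $k$ circuits of length one. Hence $V(f)$ is attained by a packing of short proper circuits, which we call a *best packing*. By Lemma 2(iii), every optimal tour $f$ satisfies

$$V(f)\ge V^*:=(1-1/L)(L-K+1)(2W-6)=m-O(m/L).\tag{1}$$

At most $2^{2k-1}$ circuits of length $k$ pass through a given tour edge. So the weights $16^{-|Z|}$ of all circuits through it sum to at most $1/6$. In particular $0\le U\le m$.

We measure distances in the graph $f\cup D$, which has maximum degree at most four. A move from $f$ is *local* if an end of one deleted edge is within distance $2L$ of an end of the other. A local move is *critical* if the step is hot, or if an end of a deleted edge is within distance $2L$ of a free central vertex.

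Let $J_i$ denote the number of free vertices in the layers $i,\dots,L$. Balls of radius $2L$ have $e^{O(L)}$ vertices, so

$$P(\text{step }u\text{ is a critical move}\mid\mathcal F_u)\preceq\begin{cases}1/m&\text{if it is hot,}\\ J_K(X_u)/m^2&\text{if it is cold.}\end{cases}\tag{2}$$

**Lemma 5**

*(i) A move raises each of $U$ and $V$ by at most one.*

*(ii) In an annealing process, only critical moves raise $U$ or $V$.*

*(iii) A non-local move that deletes two heavy edges, each lying on a short circuit, lowers $U$ by at least $16^{-L}$.*

*Proof:* Let the move lead from $f$ to $g$, deleting $aa'$, $bb'$ and inserting $ab$, $a'b'$.

The circuits through the inserted edges have total weight at most $1/3$, which proves (i) for $U$. For $V$, take a best packing of $g$. If at most one of its circuits passes through an inserted edge, discard it. If two do, remove the inserted edges and join the two remaining walks by $aa'$ and $bb'$ into one circuit. Either way we obtain a packing of $f$ and lose at most one.

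Suppose next that the move is not local. Take a short circuit of $g$ through an inserted edge, and remove the inserted edges from it. What remains are walks in $f\cup D$ with fewer than $2L$ edges, and these cannot connect $\{a,a'\}$ to $\{b,b'\}$. So there are two walks, one from $a$ to $a'$ and one from $b$ to $b'$. The deleted edges close them to two short circuits of $f$. These determine the original circuit, and their lengths add up to its length. Splitting in this way within a best packing gives $V(f)\ge V(g)$.

Let $\alpha,\alpha'\le1/6$ be the total weights of the short circuits of $f$ through $aa'$ and through $bb'$. Let $\beta,\beta'$ be the corresponding sums over proper short circuits. If an improper circuit passes through $aa'$, then $aa'$ is a central door and $\beta\ge1/16$. Otherwise $\beta=\alpha$. So $\beta\ge3\alpha/8$, and likewise $\beta'\ge3\alpha'/8$. No short circuit of $f$ passes through both deleted edges. Therefore

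$$U(g)-U(f)\le\alpha\alpha'-\beta-\beta'\le\frac{\alpha+\alpha'}{12}-\beta-\beta'\le-\frac79(\beta+\beta').$$

This proves (iii), and also (ii) for non-local moves.

It remains to treat a cold step in which no free central vertex is within distance $2L$ of $a,a',b,b'$. If a deleted edge is heavy, then its ends are free and hence not central. So no circuit passes through an inserted edge, and neither $U$ nor $V$ increases.

Otherwise all four edges are light, since the step is cold. By Lemma 2(ii), the move inserts as many central doors as it deletes. A short circuit of $f$ or $g$ with a heavy edge avoids $a,a',b,b'$. For otherwise we could follow it from an end of the heavy edge to the first of these four vertices, by a walk in $f\cup D$ with fewer than $2L$ edges. So these circuits are the same for $f$ and $g$, and $U(f)=U(g)$. In a best packing of $g$ we can replace the circuits of length one on inserted doors by those on deleted doors. This gives $V(f)\ge V(g)$. $\square$

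**Lemma 6** *A uniformly random tour $f$ satisfies $\mathbb E\,m^{V(f)}\le25^m$.*

*Proof:* We have $m^{V(f)}\le\sum_{\mathcal Z}m^{|\mathcal Z|}$, where the sum runs over all packings of $f$. A packing of total length $n$ can be described by $n$ elements of $D$, a direction for each, and a permutation of them whose cycles are the circuits. This description prescribes $n$ distinct tour edges. They all belong to $f$ with probability at most $2^n(m-1-n)!/(m-1)!\le(6/m)^n$.

The sum of $m^{\#\text{cycles}}$ over the permutations of $n$ objects is $m(m+1)\cdots(m+n-1)\le(2m)^n$. So the expectation is at most $\sum_n\binom{|D|}{n}24^n\le25^m$. $\square$

**Counting steps.** Let $Y_u\in\{0,1\}$ be $\mathcal F_{u+1}$-measurable, and put $\rho_u=P(Y_u=1\mid\mathcal F_u)$. For real $\lambda$ and a fixed starting time, $\exp(\lambda\sum Y_u-(e^\lambda-1)\sum\rho_u)$ is a nonnegative supermartingale. The maximal inequality and a union bound over the starting times give

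$$P\Big(\lambda\sum_{u\in I}Y_u-(e^\lambda-1)\sum_{u\in I}\rho_u\ge\xi\ \text{ for some nonempty interval }I\subseteq[0,t)\Big)\le te^{-\xi}.\tag{3}$$

Let $\bar\rho_u=P(Y_u+\dots+Y_{u+23}\ge1\mid\mathcal F_u)$, and take $\xi=m\ln m\preceq m$. Then, except with probability $O(tm^{-m})$, all intervals $I\subseteq[0,t)$ satisfy

$$\sum_{u\in I}Y_u\preceq\sum_{u\in I}\rho_u+m\qquad\text{and}\qquad\sum_{u\in I}\bar\rho_u\preceq\sum_{u\in I}Y_u+m.\tag{4}$$

The first inequality is (3) with $\lambda=1$. For the second, apply (3) with $\lambda=-1$ to the variables $\max(Y_u,\dots,Y_{u+23})$, separately for each residue of $u$ modulo 24.

We can now show that the process has few opportunities for critical moves while $V$ stays large.

**Lemma 7** *For any annealing process and any starting tour, the following holds except with probability $O(tm^{-m})$. Every interval $I\subseteq[0,t)$ on which $V(X_u)\ge4W$ satisfies*

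$$\sum_{u\in I}P(\text{step }u\text{ is a critical move}\mid\mathcal F_u)\preceq1.$$

*Proof:* We shall apply (4) to a bounded number of sequences $(Y_u)$, none of which depends on $I$. Assume that it holds for all of them, and fix $I$.

Call a time $u$ *regular* if $X_u$ contains at least $2W$ central doors. At such a time some central layer has $d_k\ge2R$. Let $H$ be the number of $u\in I$ that are hot or irregular, and put

$$S_i=\frac1m\sum_{u\in I}J_i(X_u),\qquad Q_i=\frac1m\sum_{u\in I}\#\{v\in A_i\cup\dots\cup A_L\mid v\text{ is free in }X_u\}.$$

By (2), the sum in the lemma is $\preceq(S_K+H)/m$. So it suffices to show that $S_K+H\preceq m$.

(i) *Few doors are removed.* For $1\le i\le K$, let $F_i$ be the number of steps in $I$ that lower $d_i+\dots+d_L$. A move that raises this sum inserts a door of these layers. A given edge is inserted by at most two moves, so there are at most $2m$ such moves. In a cold step the move must delete a heavy edge, by Lemma 2(ii). The inserted door then has a free end, which leaves at most $4J_i$ moves. The sum stays in $[0,m]$ and rises by at most two in a step. Hence (4) gives

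$$F_i\preceq(S_i+H)/m+m.\tag{5}$$

(ii) *Few times are hot or irregular.* At a regular hot time, choose a central layer $k$ with $d_k\ge2R$ and one of its doors $yz$ in the tour, where $y\in B_k$. Orient the tour from $y$ to $z$. Let $x\in A_{k-1}$ have successor $x'$. For all but at most two choices of $x$, the pair $x'z$ is not a door. Replacing $xx'$, $yz$ by $xy$, $x'z$ is then a move that raises the cost by at most one and lowers $d_K+\dots+d_L$. There are $\succeq m^2$ such moves. By (4), the number of regular hot times in $I$ is $\preceq F_K+m$.

At an irregular time in $I$, a best packing has at least $4W$ circuits, and fewer than $2W$ of them have length one. So at least $2W$ heavy edges lie on short circuits. Each is within distance $2L$ of only $e^{O(L)}$ others. Hence there are $\succeq m^2$ moves as in Lemma 5(iii), and none increases the cost. By Lemma 5, the number of steps in $I$ that lower $U$ by at least $16^{-L}$ is at most $16^L(m+\#\text{critical moves in }I)$. By (2) and (4), the number of irregular times is therefore $\preceq(S_K+H)/m+m$.

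Together with (5) this gives $H\preceq(S_K+H)/m+m$, and so

$$H\preceq S_K/m+m.\tag{6}$$

(iii) *Free vertices are rare in the higher layers.* Let $2\le i\le K$. We claim that at a regular time there are $\succeq J_i$ free vertices that face rich layers of index at least $i-1$.

This is clear if all layers $i-1,\dots,L$ are rich. Otherwise go from a central layer with at least $2R$ doors in the tour towards a non-rich layer in this range, and stop at the first non-rich one. On the way there is a rich layer $k$ with $d_k-d_{k'}\ge R/L$ for an adjacent layer $k'$. By Lemma 2(i), $h(B_{k+1})\ge R/L$ if $k'=k+1$, and $h(A_{k-1})\ge R/L$ if $k'=k-1$. So $\succeq m$ free vertices face layer $k$, and the claim follows.

Two steps are pushes from at most four vertices in total. By Lemma 4, one of the next two steps therefore lowers $d_{i-1}+\dots+d_L$ with probability $\succeq J_i/m$. The irregular times contribute at most $H$ to $S_i$. So (4), (5), (6) and $S_K\le S_{i-1}$ give

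$$S_i\preceq F_{i-1}+H+m\preceq S_{i-1}/m+m.\tag{7}$$

(iv) *Free ports lead to free central vertices.* Let $0\le i<K$. We show that $Q_i\preceq Q_{i+1}+H+m$, by bounding the contribution of $A_i$ to $Q_i$.

Irregular times contribute at most $H$. Consider a regular time at which layer $i+1$ is not rich. Then $d_k-d_{i+1}>R$ for some $k>i+1$. By Lemma 2(i), at least $R/2\succeq m$ vertices of $A_{i+1}\cup\dots\cup A_L$ are free. So these times contribute $\preceq Q_{i+1}$. By Lemma 4 and (4), the remaining times contribute $\preceq m+\#\{\text{pushes from }A_i\text{ in }I\}$.

A push from $x\in A_i$ replaces a heavy edge $xx'$ by $x'z$ with $z\in A_{i+1}$. So it either lowers the cost or raises $h(A_{i+1})$. The cost lies in $[m,2m]$ and rises only in hot steps, by at most two. Hence it is lowered at most $m+2H$ times in $I$.

A move that lowers $h(A_{i+1})$ deletes a heavy edge at a free vertex of $A_{i+1}$, and there are at most $2m$ such moves for each free vertex. By (4), this happens $\preceq Q_{i+1}+m$ times in $I$. Since $h(A_{i+1})$ stays in $[0,2W]$ and changes by at most four in a step, it also rises only $\preceq Q_{i+1}+m$ times.

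This proves the inequality for $Q_i$. Applying it $K$ times, and using $Q_K\le S_K$ and (6), we obtain

$$Q_0\preceq S_K+m.\tag{8}$$

(v) *Using the lock.* Let $\nu$ be the number of $u\in I$ for which $X_u$ satisfies the hypothesis of Lemma 3. At any other time, either $B_1$ has no free vertex, or it has exactly one and some other vertex of the layers is free too. Hence

$$S_1\le\nu+2S_2+2Q_0 .$$

Let $Y_u=1$ if step $u$ lowers the cost or if $X_u$ or $X_{u+1}$ has a free port, and $Y_u=0$ otherwise. Then $\sum_{u\in I}Y_u\le m+2H+2mQ_0+1$. By Lemma 3, $\bar\rho_u\ge(8m^2)^{-24}$ at each of the $\nu$ times. So (4), (6) and (8) give $\nu\preceq m^{49}(S_K+m)$. With (7) for $i=2$ we conclude that

$$S_1\preceq m^{49}(S_K+m).$$

Finally, applying (7) for $i=2,\dots,51$ gives

$$S_K\preceq S_1/m^{50}+m\preceq S_K/m+m .$$

Hence $S_K\preceq m$, and $H\preceq m$ by (6). $\square$

*Proof of Theorem 1:* First let the process start from a fixed tour $f$. We show that

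$$P(\tau\le t)\le(t+1)\,m^{V(f)-m}\,e^{O(mL)}.\tag{9}$$

Put $n=V^*-V(f)-4W-1$. By (1) and $\ln m\le L^2$, we have $m^{-n}\le m^{V(f)-m}e^{O(mL)}$. So (9) is trivial if $n\le0$, and we may assume $0<n\le m$.

Suppose that $\tau\le t$. Then $V(X_\tau)\ge V^*\ge4W$. Let $\sigma$ be minimal such that $V(X_u)\ge4W$ for all $\sigma\le u\le\tau$. Either $\sigma=0$, or $V(X_\sigma)<4W+1$ by Lemma 5(i). So $V$ rises by at least $n$ between times $\sigma$ and $\tau$. By Lemma 5, the interval $I=[\sigma,\tau)$ contains at least $n$ critical moves.

Let $Y_u$ indicate a critical move. Outside the exceptional event of Lemma 7 we have $\sum_{u\in I}\rho_u\le\mu$, for a fixed number $\mu=e^{O(L)}$ with $1\le\mu<m$. Choose $\lambda$ by $e^\lambda=m/\mu$. Then

$$\lambda\sum_{u\in I}Y_u-(e^\lambda-1)\sum_{u\in I}\rho_u\ge\lambda n-m .$$

Hence (3) yields

$$P(\tau\le t)\le t\,e^m(\mu/m)^n+O(tm^{-m}),$$

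which implies (9).

For a uniformly random start, condition on $X_0$ and average (9) by means of Lemma 6. Since $|\Omega|\le m^m$, the theorem follows. $\square$

We can now determine the worst case of the best annealing process, up to lower order terms in the exponent.

**Corollary 8** *For an instance with distances in $\{1,2\}$, take the infimum of $\mathbb E\tau$ over all annealing processes with a uniformly random start. Let $\tau^*(m)$ be the maximum of this quantity over all $m$-city instances. Then*

$$|\Omega|\,e^{-O(m\sqrt{\ln m})}\le\tau^*(m)\le m^3|\Omega| .$$

*In particular $\tau^*(m)=(m!)^{1-o(1)}$.*

*Proof:* By Theorem 1, $P(\tau\le t)\le1/2$ as long as $t+1\le\frac12|\Omega|e^{-Cm\sqrt{\ln m}}$. This gives the lower bound.

At infinite temperature the process is the simple random walk on a graph with fewer than $m^2|\Omega|/4$ edges. This graph has diameter at most $m$, since the cities can be brought into their places one at a time by reversals. On a connected graph with $e$ edges, the simple random walk reaches a given neighbour in expected time at most $2e$ [1]. The upper bound follows. $\square$

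## 3 Concluding remarks

Since $P(X_t\in\Omega_{\min})\le P(\tau\le t)$, the number of steps in Corollary 5 of [12] cannot be reduced to $|\Omega|^{1-\eta}$ for any fixed $\eta>0$. Neither another norm in the analysis nor another schedule can achieve this, and it does not help to store the best tour seen so far. The bound of Theorem 1 is linear in $t+1$, so it also applies to the total length of several runs of prescribed lengths from fresh random tours. By (9), Lemma 6 and Markov's inequality, a bound of the same form holds for all but a fraction $2^{-m}$ of the fixed starting tours.

The result is asymptotic, and we have not tried to optimize the constants. It concerns exact optimization on specially constructed instances, and says nothing about approximate solutions or typical inputs. The proof uses the 2-opt neighbourhood and the fact that moves between tours of equal length are accepted. The matching upper bound is for the first visit only. We leave open the true order of the correction $e^{O(m\sqrt{\ln m})}$, and whether the exponent 1 persists for $k$-opt moves with $k\ge3$.

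## References

[1] Aleliunas, R.; Karp, R.M.; Lipton, R.J.; Lovász, L.; Rackoff, C.: *Random Walks, Universal Traversal Sequences, and the Complexity of Maze Problems*, Proceedings of the 20th Annual Symposium on Foundations of Computer Science, 1979

[2] Bafna, V.; Pevzner, P.A.: *Genome Rearrangements and Sorting by Reversals*, SIAM J. Comput. 25, 1996

[3] Chen, Z.; Mikulincer, D.; Reichman, D.; Wein, A.S.: *Time Lower Bounds for the Metropolis Process and Simulated Annealing*, APPROX/RANDOM 2025, LIPIcs 353; arXiv:2312.13554

[4] Dueck, G.; Scheuer, T.: *Threshold Accepting: A General Purpose Optimization Algorithm Appearing Superior to Simulated Annealing*, J. Comput. Phys. 90, 1990

[5] Hajek, B.: *Cooling Schedules for Optimal Annealing*, Mathematics of Operations Research 13, 1988

[6] Held, M.; Karp, R.M.: *A Dynamic Programming Approach to Sequencing Problems*, J. Soc. Indust. Appl. Math. 10, 1962

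[7] Kirkpatrick, S.; Gelatt, C.D.; Vecchi, M.P.: *Optimization by Simulated Annealing*, Science 220, 1983

[8] Manthey, B.; van Rhijn, J.: *Towards a Lower Bound for the Average Case Runtime of Simulated Annealing on TSP*, arXiv:2208.11444, 2022

[9] Meer, K.: *Simulated Annealing versus Metropolis for a TSP Instance*, Information Processing Letters 104, 2007

[10] Mitra, D.; Romeo, F.; Sangiovanni-Vincentelli, A.: *Convergence and Finite-Time Behavior of Simulated Annealing*, Adv. Appl. Prob. 18, 1986

[11] Nolte, A.; Schrader, R.: *Simulated Annealing and its Problems to Color Graphs*, Proceedings of ESA 96, Lecture Notes in Computer Science 1136, Springer, 1996

[12] Nolte, A.; Schrader, R.: *A Note on the Finite Time Behaviour of Simulated Annealing*, revised version, 1999; Mathematics of Operations Research 25, 2000

[13] Pósa, L.: *Hamiltonian Circuits in Random Graphs*, Discrete Mathematics 14, 1976

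[14] Sasaki, G.H.: *The Effect of the Density of States on the Metropolis Algorithm*, Information Processing Letters 37, 1991

[15] Sasaki, G.H.; Hajek, B.: *The Time Complexity of Maximum Matching by Simulated Annealing*, Journal of the ACM 35, 1988
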